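# Task Recommendation with Gold Tasks Within a Constant Factor of the Bayes-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform sees whether a worker accepts a task, but it learns whether he solves it only by spending a gold task, which earns nothing. Kang and Tay modeled this as a multi-armed bandit with unobservable rewards and found the growth rate of the regret for a fixed worker. We ask how to compete with the best possible strategy at a given finite horizon, when the platform has a prior on the worker. Gold tasks turn the problem into a bandit superprocess, for which the Gittins index theorem fails. We give a polynomial-time strategy whose Bayesian regret is at most 64 times the optimum, for every horizon, every number of task categories, and every prior that is independent across categories. This follows from a general theorem. In a discounted Bayesian bandit whose independent arms can each be used in at most $A$ modes, with arbitrary feedback, our strategy is within a factor $8A$ of the optimal regret. The theorem also covers any number of workers, each with a bounded number of arbitrarily correlated categories. A second strategy gives a constant factor when the platform tests workers and then selects a team under a matroid constraint.

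## 1 Introduction

Quality control in crowdsourcing relies heavily on gold tasks, whose solutions the platform already knows. Each one takes the place of a useful task. The platform must therefore decide both which category of work to recommend and when to test the worker on it.

Kang and Tay [1] formulated this as a multi-armed bandit (MAB) problem. A worker has an unknown preference and reliability for each category, and the reward is reduced by the variance of the reliability estimate. They showed that for a fixed worker the optimal regret has order $\sqrt n$ as the number of tasks $n$ grows. The constants depend on the number of categories and on the gaps between them. Their theory thus does not say how to spend gold tasks when $n$ is moderate, when categories are numerous, or when earlier workers provide prior information. They also left open the cases of correlated categories and multiple workers.

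The natural benchmark for these questions is the least Bayesian regret of any strategy. With observable rewards and discounting, the Gittins index attains it [2]. With gold tasks, an arm can be used in two ways, and the right one depends on the other arms. For example, consider a category whose reliability is either 0 or 1. Testing it is useless if the alternative has reliability 0, and essential if the alternative has reliability $1/2$. Such problems are called bandit superprocesses. Whittle [3] gave a bound on their value and a restrictive condition for an index rule to be optimal; see also [4]–[6].

Approximation results for superprocesses concern the total reward or cost. Pandora's problem with optional inspection is NP-hard [7] and has an approximation scheme [7], [8]. Constant factors are known for its cost version [9], for richer inspection processes under matroid constraints [10], [11], and for budgeted learning [12]. However, a constant fraction of the optimal reward still allows regret linear in $n$. Work on costly observations gives heuristics for the Bayes-optimal strategy [13], [14] or worst-case regret rates [15]. Closest to our objective, Guha and Munagala [16] showed that Thompson sampling with two arms and observable rewards makes at most twice the optimal expected number of suboptimal plays. We know of no earlier constant-factor guarantee for the regret of Bayesian superprocesses.

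In this paper, we prove the following.

- For independent arms with at most $A$ modes each, a stationary randomized strategy has at most $8A$ times the optimal discounted regret (Theorem 1), and at most $32A$ times the optimal regret at a fixed horizon (Theorem 2). In the model of [1], $A=2$.
- If the platform first buys tests and then commits to a basis of a matroid, a related strategy is within a factor $24A$ of optimal (Theorem 3).

The proofs charge the regret to a potential that combines Whittle's bound with the optimal regret itself, which the strategies never compute. Several ingredients have precedents. Monotonicity of the optimal value under extra information is used in [16]. Choosing actions with probability inversely proportional to their cost appears in [17], [18], and pairing a leader with a challenger appears in [19]. Theorem 3 uses the surrogate values of [10] and a preprocessing idea similar to that of [20].

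Section 2 describes the model, and Section 3 develops two bounds on the optimal regret. Section 4 presents and analyzes the strategies, and Section 5 concludes.

*Notations:* We write $x^+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$, and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. For a vector $w$ and a set $S$, we let $w(S)=\sum_{k\in S}w_k$. Time starts at $t=0$.

## 2 System Model

In the model of [1], a worker accepts a task from category $k$ with probability $q_k$, and solves an accepted task with probability $p_k$. At each step the platform recommends one task. A gold task earns nothing, and the platform sees whether it was declined, failed or solved. A non-gold task reveals only whether it was accepted, and has the unobserved mean reward
$$q_k\left(p_k-\beta\,\frac{p_k(1-p_k)}{g_k}\right)^+ .\tag{1}$$
Here $\beta\ge0$, and $g_k\geq 1$ counts the completed gold tasks of category $k$, including one calibration task. We give the pairs $(p_k,q_k)$ known priors, independent across $k$ and otherwise arbitrary.

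We work in a more general model. There are $K\ge2$ arms with independent hidden parameters $\theta_k$ and bounded values $\mu_k=\mu_k(\theta_k)$. Each arm has at most $A$ modes. The action $(k,a)$ uses arm $k$ in mode $a$ and returns an outcome from a finite alphabet. Given the parameters, outcomes are independent, with laws depending only on $(k,a,\theta_k)$.

The state $s_k$ of arm $k$ counts the outcomes of each kind seen in each mode, and $s=(s_1,\dots,s_K)$. We allow a cap $N\le\infty$: after $N$ uses, a mode returns nothing and leaves the state unchanged. The mean reward of $(k,a)$ is
$$\mu_k-o_{ka}(\theta_k,s_k),$$
where the *overhead* $o_{ka}$ is bounded, nonnegative, and nonincreasing in the counts $s_k$.

Let $*$ be the arm of largest value, with ties broken by label. If step $t$ uses $(k,a)$, its regret is
$$\rho_t=\mu_*-\mu_k+o_{ka}(\theta_k,s_k)\ge0 .$$
For a horizon $n$ or a discount factor $\gamma\in(0,1)$, define
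$$R(n)=\mathbb E\sum_{t<n}\rho_t,\qquad R_\gamma=\mathbb E\sum_{t\ge0}\gamma^t\rho_t,$$
where the expectations include the prior. Let $R^*(n)$ be the minimum of $R(n)$ over all strategies. Let $\Phi(s)$ be the minimum of $R_\gamma$ starting from state $s$. A deterministic strategy attains $\Phi$, since costs are bounded and there are finitely many actions.

We have two examples in mind.

1. **One worker.** An arm is a category, $\mu_k=q_kp_k$, and $A=2$. The overhead is $\mu_k$ for a gold task, and $\mu_k$ minus (1) for a non-gold task. Then $R(n)$ is the regret of [1] averaged over the prior.
2. **Many workers with correlated categories.** An arm is a worker with $d$ categories, whose $2d$ parameters have an arbitrary joint prior. At each step the platform chooses a worker, a category, and whether to use gold. Here $\mu_k$ is the worker's largest product $qp$, and $A=2d$.

Bandits with paid reward observations [14], [15] are another instance with $A=2$.

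## 3 Bounds on the Optimal Regret

Fix a state $s$, and take all expectations under its posterior. Define
$$\bar\mu_k=\mathbb E\mu_k,\qquad e_k=\mathbb E\mu_*-\bar\mu_k,\qquad \bar o_{ka}=\mathbb E\,o_{ka}(\theta_k,s_k),\qquad \Delta_{ka}=e_k+\bar o_{ka}.$$
Thus $\Delta_{ka}$ is the expected one-step regret of $(k,a)$. Also let
$$M_k=\max_{m\ne k}\mu_m,\qquad h_k(y)=\mathbb E(y-\mu_k)^+ .$$
The function $h_k$ is convex and nondecreasing, and independence gives $\mathbb E h_k(M_k)=e_k$.

For a bounded function $F$ of the state, let
$$D_{ka}F=F(s)-\gamma\,\mathbb E F(s'),$$
where $s'$ is the state after $(k,a)$. For any strategy, with states $s^t$ and actions $(k_t,a_t)$, these differences telescope:
$$\mathbb E\sum_{t\ge0}\gamma^t\,(D_{k_ta_t}F)(s^t)=F(s).\tag{2}$$

Our first bound measures how much an arbitrary action reduces the optimal regret. Run an optimal deterministic strategy from $s$. Let $\rho_t$ be its regrets, and let $\tau_{ka}\le\infty$ be the first step at which it uses $(k,a)$. Let $T$ be an independent time with $\mathbb P(T\ge t)=\gamma^t$.

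**Lemma 1.** *For every action, $D_{ka}\Phi\ge\mathbb E\,\rho_{\tau_{ka}\wedge T}\ge0$.*

*Proof.* Write $\tau=\tau_{ka}$. Take the action $(k,a)$ and store its outcome. From $s'$, imitate the optimal strategy for $s$. When it first requests $(k,a)$, give it the stored outcome without spending a step.

Averaged over the stored outcome, the imitated run has the law of the optimal run. Before $\tau$, the extra outcome can only lower the overheads. After $\tau$, the real and imitated states coincide. Hence
$$\gamma\,\mathbb E\Phi(s')\le\mathbb E\Big[\sum_{t<\tau}\gamma^{t+1}\rho_t+\sum_{t>\tau}\gamma^t\rho_t\Big].$$
Subtracting this from $\Phi(s)$ gives
$$D_{ka}\Phi\ge\mathbb E\Big[(1-\gamma)\sum_{t<\tau}\gamma^t\rho_t+\gamma^\tau\rho_\tau\Big]=\mathbb E\rho_{\tau\wedge T},$$
where $\gamma^\tau\rho_\tau=0$ if $\tau=\infty$. ∎

The second bound uses Whittle's relaxation [3], [5]. Consider arm $k$ alone, with the option of retiring on a reward of $y$ per step. Its normalized value satisfies
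$$V_k(s_k,y)=\max\Big\{y,\ \max_a\big[(1-\gamma)(\bar\mu_k-\bar o_{ka})+\gamma\,\mathbb E V_k(s_k',y)\big]\Big\}.\tag{3}$$
The *index* of the arm is $u_k=\min\{y:V_k(s_k,y)=y\}$. For $y<u_k$ some mode attains the maximum in (3), and by continuity this also holds at $y=u_k$.

We use two inequalities:
$$V_k(s_k,y)\le\mathbb E\max\{\mu_k,y\},\qquad V_k(s_k,y)\le\mathbb E V_k(s_k',y)\quad\text{for every mode}.\tag{4}$$
The first holds because overheads are nonnegative. For the second, run the optimal rule for $s_k$ from $s_k'$, passing it the outcomes of the mode in question with a lag of one. The real counts are then never smaller than those the rule sees.

The function $V_k(s_k,\cdot)$ is a supremum of affine functions with slopes in $[0,1]$. It is constant for very negative $y$ and equals $y$ for $y\ge u_k$. Its right derivative is therefore the distribution function of a bounded *surrogate* $W_k\le u_k$, and
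$$V_k(s_k,y)=\mathbb E\max\{W_k,y\}.$$
Take the surrogates independent, and put
$$Y_k=\max_{m\ne k}W_m,\qquad L(s)=\frac{\mathbb E\mu_*-\mathbb E\max_kW_k}{1-\gamma}.$$
By (4), $\mathbb E\phi(W_k)\le\mathbb E\phi(\mu_k)$ for every convex nondecreasing $\phi$. Replacing one coordinate at a time, we obtain, for all such $\phi$,
$$\mathbb E\phi(Y_k)\le\mathbb E\phi(M_k).\tag{5}$$

**Lemma 2.** *We have $L\le\Phi$, and $D_{ka}L\ge0$ for every action. Suppose that arm $j$ has the largest index and that $\Delta_{ja}>0$ for all $a$. Let $\bar o=\min_a\bar o_{ja}$ and $\eta=\mathbb E[h_j(M_j)\wedge e_j]$. Then*
$$\sum_a\frac{D_{ja}L}{\Delta_{ja}}\ge\frac{\eta+\bar o}{e_j+\bar o}.\tag{6}$$

*Proof.* For the action $(k,a)$, define
$$f(y)=\frac{V_k(s_k,y)-\gamma\,\mathbb E V_k(s_k',y)}{1-\gamma}.$$
We have $\mathbb E\max_mW_m=\mathbb E V_k(s_k,Y_k)$. The action does not change the law of $Y_k$, and the posterior mean of $\mu_*$ is a martingale. Hence $D_{ka}L=\mathbb E\mu_*-\mathbb E f(Y_k)$. By (3) and (4),
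$$\bar\mu_k-\bar o_{ka}\le f(y)\le V_k(s_k,y)\le\bar\mu_k+h_k(y),$$
and the first inequality is an equality when $a$ attains the maximum in (3).

The first inequality gives $D_{ka}L\le\Delta_{ka}$. Applying (2) to an optimal strategy then gives $L\le\Phi$, which is Whittle's bound. The remaining relations give
$$D_{ka}L\ge e_k-\mathbb E h_k(Y_k)+\mathbb E\big[h_k(Y_k)+\bar o_{ka}\,;\ a\text{ attains (3) at }Y_k\big].\tag{7}$$
By (5), $e_k-\mathbb Eh_k(Y_k)\ge0$, so $D_{ka}L\ge0$.

Since $j$ has the largest index, $Y_j\le u_j$, and some mode attains (3) at $Y_j$. For $x\le e_j$, the ratio $(x+o)/(e_j+o)$ is nondecreasing in $o$. Dividing (7) by $\Delta_{ja}$ and summing therefore yields
$$\sum_a\frac{D_{ja}L}{\Delta_{ja}}\ge\frac{e_j-\mathbb Eh_j(Y_j)+\mathbb E[h_j(Y_j)\wedge e_j]+\bar o}{e_j+\bar o}=\frac{e_j-\mathbb E(h_j(Y_j)-e_j)^++\bar o}{e_j+\bar o}.$$
Finally, (5) gives $\mathbb E(h_j(Y_j)-e_j)^+\le\mathbb E(h_j(M_j)-e_j)^+=e_j-\eta$. ∎

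## 4 Constant-Factor Optimal Strategies

### 4.1 Balanced Recommendation Strategy

The balanced recommendation strategy (BR) divides its expected regret among three roles. These are the arm with the best posterior mean, the arm with the best index, and a random challenger. Within an arm, it spends the same expected regret on each mode.

**Algorithm 1: BR.** At each step, with current state $s$:

1. If some action has $\Delta_{ka}=0$, take it and go to the next time step.
2. Let $i$ maximize $\bar\mu_k$, and let $j$ maximize $u_k$.
3. Set $w_k=\mathbb E[\mu_k-\mu_i;\,*=k]/e_i$ for all $k$. If $e_i=0$, set $w_k=\mathbf 1_{\{k=i\}}$.
4. Set $b_k=\mathbf 1_{\{k=i\}}+\mathbf 1_{\{k=j\}}+2w_k$.
5. Take the action $(k,a)$ with probability proportional to $b_k/\Delta_{ka}$.

**Theorem 1.** *For every $K$, every $\gamma\in(0,1)$, all independent priors and every initial state $s$, BR satisfies*
$$R_\gamma\le 8A\,\Phi(s).$$

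*Proof.* Let $\Psi=\Phi+L$. By Lemmas 1 and 2, $D_{ka}\Psi\ge0$ for every action. Consider a state in which all $\Delta_{ka}$ are positive, and define
$$C_k=\sum_a\frac{D_{ka}\Psi}{\Delta_{ka}}.$$
The main step is the following lemma.

**Lemma 3.** $\sum_kb_kC_k\ge1$.

To prove it, note that $w$ is a probability vector. For a set $S$ of arms containing $i$,
$$\mathbb E\max_{m\in S}\mu_m-\bar\mu_i\ge\sum_{m\in S}\mathbb E[\mu_m-\mu_i;\,*=m]=w(S)e_i .$$
Since $\bar\mu_i-\bar\mu_k=e_k-e_i\ge0$, it follows that for every arm $k$,
$$\mathbb E\max_{m\in S}\mu_m-\bar\mu_k\ge w(S)\,e_k.\tag{8}$$

Consider the optimal run of Lemma 1. Let $\sigma_k=\min_a\tau_{ka}$ be the first use of arm $k$, and let $\sigma=\sigma_i\wedge\sigma_j$. Let $S_t=\{k:\sigma_k\ge t\}$ be the set of arms unused before step $t$, and put
$$U=S_{\sigma\wedge(T+1)}.$$
Condition on $T$, on the history before step $t$, and on the parameters of the arms outside $S_t$. By independence, the arms in $S_t$ still have the joint posterior they had in state $s$. We use this fact in two cases.

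*First use of an arm.* Suppose that $\sigma_k=\tau_{ka}=t\le\sigma\wedge T$. Then $i,k\in S_t$, and
$$\rho_{\tau_{ka}\wedge T}=\rho_t\ge\max_{m\in S_t}\mu_m-\mu_k+o_{ka}(\theta_k,s_k).$$
By (8), the conditional mean of the right side is at least $w(S_t)\Delta_{ka}$. Summing over $a$ and $t$ gives
$$\sum_a\frac{\mathbb E[\rho_{\tau_{ka}\wedge T};\,\sigma_k\le\sigma\wedge T]}{\Delta_{ka}}\ge\mathbb E[w(S_{\sigma_k});\,\sigma_k\le\sigma\wedge T].\tag{9}$$

*Neither $i$ nor $j$ is used by time $T$.* Suppose that $T<\sigma$. Then $i,j\in U=S_{T+1}$. The arm used at step $T$ lies outside $U$. Call its value $x$, so that $x\le M_j$. We have
$$\rho_T\ge\max_{m\in U}\mu_m-\max\{\mu_j,x\}.$$
By (8) and $\rho_T\ge0$, the conditional mean of $\rho_T$ is at least
$$\big(w(U)e_j-h_j(x)\big)^+\ge w(U)e_j-\big(h_j(x)\wedge e_j\big).$$
Since $h_j(x)\le h_j(M_j)$, we obtain
$$\mathbb E[\rho_T;\,T<\sigma]+\eta\ge e_j\,\mathbb E[w(U);\,T<\sigma].$$
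Together with (6), this gives
$$\frac{\mathbb E[\rho_T;\,T<\sigma]}{e_j+\bar o}+\sum_a\frac{D_{ja}L}{\Delta_{ja}}\ge\mathbb E[w(U);\,T<\sigma].\tag{10}$$

We now combine the two cases. By Lemmas 1 and 2, $C_k$ is at least the right side of (9). For $k=j$, the event $\{T<\sigma\}$ is disjoint from the event in (9), and on it $\tau_{ja}\wedge T=T$ for every mode, including one with $\bar o_{ja}=\bar o$. So $C_j$ is at least the sum of the right sides of (9) and (10). If $\sigma\le T$, then the event in (9) occurs for $k=i$ or $k=j$, with $S_{\sigma_k}=U$. Therefore
$$C_i+C_j\ge\mathbb E\,w(U).\tag{11}$$

Every $k\notin U$ satisfies $\sigma_k\le\sigma\wedge T$. Moreover,
$$2w_k\,w(S_{\sigma_k})\ge w(S_{\sigma_k})^2-w(S_{\sigma_k+1})^2 .$$
These differences telescope over $k\notin U$, so (9) gives
$$2\sum_kw_kC_k\ge1-\mathbb E\,w(U)^2.\tag{12}$$
Adding (11) and (12) proves Lemma 3, because $w(U)\ge w(U)^2$.

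Let $Z=\sum_{k,a}b_k/\Delta_{ka}$. Since $\sum_kb_k=4$, the expected regret of one step of BR is at most $4A/Z$. By Lemma 3, the expected value of $D_{ka}\Psi$ at that step is $\sum_kb_kC_k/Z\ge1/Z$. Thus the expected one-step regret is at most $4A$ times the expected value of $D_{ka}\Psi$. The same holds in line 1 of the algorithm, where the expected regret is zero. From (2) and $L\le\Phi$,
$$R_\gamma\le4A\,\Psi(s)\le8A\,\Phi(s).\qquad∎$$

**Theorem 2.** *Given a horizon $n$, run BR with cap $N=n$ and any $\gamma$ such that $\gamma^n\le1/2\le\gamma^{n-1}$. Then*
$$R(n)\le32A\,R^*(n).$$
*The factor is 64 for one worker with independent categories, and $64d$ for any number of independent workers with $d$ correlated categories each. For fixed $d$, rational $\beta$ and finitely supported rational priors, BR runs in time polynomial in $n$, $K$ and the input length.*

*Proof.* The cap has no effect during the first $n$ steps. In the capped model, run an optimal $n$-step strategy and then repeat its realized sequence of actions forever. Overheads do not increase, so $\rho_{t+n}\le\rho_t$. Hence
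$$\Phi\le\frac{R^*(n)}{1-\gamma^n}\le2R^*(n).$$
For BR, $R(n)\le\gamma^{-(n-1)}R_\gamma\le2R_\gamma$, and Theorem 1 gives the bound.

We can choose a rational $\gamma$ with $O(\log n)$ bits. A single arm has $O(n^{5d})$ states, with $d=1$ in the first example. The function $V_k(\cdot,y)$ is the least function on these states that dominates every term on the right of (3). So $u_k$ is found by a linear program, which minimizes $y$ subject to those inequalities and $V_k(s_k,y)=y$. The quantities $\Delta_{ka}$ and $w_k$ are computed from the single-arm posteriors and products of their distribution functions. ∎

### 4.2 Balanced Qualification Strategy

We next let the platform employ many workers at once. It first buys tests adaptively, and then commits to a basis of a matroid on the arms. For example, it may choose $r$ of the $K$ workers, possibly subject to quotas on disjoint groups.

The test $(k,a)$ costs $c_{ka}>0$ and is available at most $N<\infty$ times. Committing to arm $k$ in state $s_k$ earns $v_k(s_k)\le\bar\mu_k$. We assume that $\mathbb E v_k(s_k')\ge v_k(s_k)$ for every test. For a worker who will receive $n$ tasks, one may take $\mu_k$ to be $n$ times his best product $qp$, and $v_k$ to be $n$ times his best posterior mean of (1). If the chosen basis is $\hat B$, the regret is
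$$\mathbb E\Big[\text{cost of tests}+\max_B\mu(B)-v(\hat B)\Big].$$
We assume that each arm lies in some basis but not in all. Any other arm can be deleted or treated on its own.

In this subsection $\Phi$ denotes the optimal value of this regret, and $D_{ka}$ is taken with $\gamma=1$. We replace (3) by
$$V_k(s_k,y)=\max\Big\{y,\ v_k,\ \max_a\big[\mathbb E V_k(s_k',y)-c_{ka}\big]\Big\}.\tag{13}$$
Define $u_k$ and $W_k$ as before, and let $\underline u_k=\sup\{y:V_k(s_k,y)=v_k\}$, with $\sup\emptyset=-\infty$. Then $\underline u_k\le W_k\le u_k$. Also $\mathbb EW_k\ge v_k$, with equality if $\underline u_k>-\infty$. If $\underline u_k<u_k$, some test attains (13) at each $y\in[\underline u_k,u_k]$.

**Algorithm 2: BQ.** Repeat until a basis is chosen:

1. Let $B$ be a basis maximizing $u(B)$. For $j\in B$ and $k\notin B$, write $j\sim k$ (or $k\sim j$) if $B-j+k$ is a basis.
2. For $j\in B$, let $\alpha_j=\mathbb P(W_k>\underline u_j\text{ for some }k\sim j)$. Let $\lambda=\min\{\underline u_j:\alpha_j>1/2\}$, with $\min\emptyset=\infty$. For $k\notin B$, let $\alpha_k=\mathbb P(W_j<u_k\wedge\lambda\text{ for some }j\sim k)$.
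3. If some $k\notin B$ has $\alpha_k>1/2$, test it. Otherwise, if $\lambda<\infty$, test an arm attaining the minimum that defines $\lambda$. Choose an available mode with probability inversely proportional to its cost.
4. If neither case applies, let $x_{jk}=\mathbb E(W_k-W_j)^+$ for $j\sim k$. Let $x_m$ be the sum of $x_{jk}$ over the pairs containing arm $m$. Choose at random between committing to $B$, with weight 3, and each available test $(m,a)$, with weight $x_m/c_{ma}$.

**Theorem 3.** *For every matroid and all independent priors, the regret of BQ is at most $24A\,\Phi$. Given an independence oracle, BQ runs in time polynomial in the total size of the single-arm state spaces.*

*Proof.* Each function (13) is piecewise linear and is computed by backward induction; we return to the running time at the end.

*Step 1: Matroid facts.* Let $Y_k$ be the largest $y$ such that $k$ is spanned by the other arms of weight $W_m\ge y$. By the greedy algorithm, $\max_{B'}W(B')-\max\{W_k,Y_k\}$ does not depend on $W_k$. For a circuit $Q$ and a cocircuit $Q'$ containing $k$,
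$$\min_{m\in Q-k}W_m\le Y_k\le\max_{m\in Q'-k}W_m.\tag{14}$$
An arm outside $B$ together with its neighbors under $\sim$ forms a circuit. An arm in $B$ together with its neighbors forms a cocircuit. By the choice of $B$, we have $u_k\le u_j$ whenever $j\in B$ and $k\sim j$.

Let $E_y=\{m:W_m>y\}$. The loss of a basis $B'$ is
$$\ell(B'):=\max_{B''}W(B'')-W(B')=\int\big(\operatorname{rank}E_y-|B'\cap E_y|\big)\,dy .$$
This implies
$$\ell(B')\ge\sum_{k\notin B'}(W_k-Y_k)^+,\qquad \ell(B')\ge\sum_{k\in B'}(Y_k-W_k)^+,\qquad \ell(B)\le\sum_{j\sim k}(W_k-W_j)^+.\tag{15}$$
For the first bound, the arms with $Y_k\le y<W_k$ lie in every basis of $E_y$, so those outside $B'$ can all be added to $B'\cap E_y$. For the second, the arms with $W_k\le y<Y_k$ lie in the span of $E_y$ but not in $E_y$. For the third, an arm of $E_y$ not spanned by $B\cap E_y$ has a neighbor in $B\setminus E_y$.

*Step 2: Potentials.* Let $L=\mathbb E\max_{B'}\mu(B')-\mathbb E\max_{B'}W(B')$. Both inequalities in (4) remain valid. For the second, store the extra outcome until it is requested, and use the assumption on $v_k$ if it never is. The first gives $L\ge0$, by the argument for (5).

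Let $z_k$ be the probability that an optimal strategy from $s$ tests arm $k$. Storing an outcome saves $c_{ka}$ whenever that strategy requests it. Also $D_{ka}L=\mathbb E[V_k(s_k',Y_k)-V_k(s_k,Y_k)]$. Hence $D_{ka}\Phi\ge0$ and $D_{ka}L\ge0$ for every test, and
$$\sum_a\frac{D_{ka}\Phi}{c_{ka}}\ge z_k,\qquad \sum_a\frac{D_{ka}L}{c_{ka}}\ge\mathbf 1_{\{\underline u_k<u_k\}}\,\mathbb P(\underline u_k\le Y_k\le u_k).\tag{16}$$

*Step 3: For the arm tested in line 3, the last expression in (16) is at least $1/4$.*

Suppose first that $k\notin B$ has $\alpha_k>1/2$. With probability above $1/2$, some $j\sim k$ has $W_j<u_k\wedge\lambda$. Such a $j$ has $\underline u_j<\lambda$, and so $\alpha_j\le1/2$. The arms outside $B$ are independent of those in $B$. Thus, with conditional probability at least $1/2$, all neighbors of $j$ have weight at most $\underline u_j$. Then (14) gives $Y_k\le W_j<u_k$.

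Next, any neighbor $j$ with $\alpha_j\le1/2$ satisfies $\underline u_k\le\underline u_j$. In particular, $\underline u_k<u_k\wedge\lambda$. Any other neighbor has $\underline u_j\ge\lambda>\underline u_k$. So $Y_k\ge\underline u_k$ always, by (14), and the claim follows.

Suppose instead that the tested arm is $j\in B$, with $\underline u_j=\lambda$. With probability above $1/2$, some $k\sim j$ has $W_k>\lambda$, which shows that $u_j\ge u_k>\underline u_j$. Since $\alpha_k\le1/2$, with conditional probability at least $1/2$ all neighbors of $k$ have weight at least $\lambda$. Then $Y_j\ge\underline u_j$ by (14). Also $Y_j\le\max_{k\sim j}u_k\le u_j$ always, and the claim follows again.

By (16), the expected cost of a step in line 3 is at most $4A$ times the expected decrease of $L$.

*Step 4: Coupling.* This step follows the amortization of [10]. Run the optimal strategy, and draw independent surrogates at its final state. Then undo its tests in reverse order, as follows.

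Suppose that the test $(k,a)$ was made in state $s_k$. Let $W'$ be the surrogate after the test, with its law averaged over the outcome. Choose $\xi$ with $\mathbb E(W'-\xi)^+=c_{ka}$. By (13), for all $y$,
$$\mathbb E\max\{W'\wedge\xi,y\}=\max\{y,\ \mathbb E\max\{W',y\}-c_{ka}\}\le V_k(s_k,y).$$
Strassen's theorem [21] states that bounded variables satisfying $\mathbb E\max\{X,y\}\le\mathbb E\max\{W,y\}$ for all $y$ can be coupled so that $\mathbb E[W\mid X]\ge X$. Apply it with $X=W'\wedge\xi$, using fresh randomness, to replace $W'$ by a surrogate for $s_k$.

By backward induction, the surrogates at each step, given the history up to that step, are independent and have the laws belonging to that state. Undoing a test lowers $\mathbb EW(\hat B)$ by at most its expected cost. At the final state, $\mathbb EW(\hat B)\ge\mathbb Ev(\hat B)$. The resulting surrogates $W$ for state $s$ therefore satisfy
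$$\Phi\ge L+\Lambda,\qquad \Lambda:=\mathbb E\,\ell(\hat B)\ge0 .\tag{17}$$
Given the whole run, the $W_k$ are independent, and each untested arm keeps its surrogate law from $s$.

*Step 5: Line 4.* Here $\lambda=\infty$, and $\alpha_m\le1/2$ for every arm. For $j\in B$ and $k\sim j$, let $G_{jk}$ be the event that

- the optimal strategy tests neither $j$ nor $k$;
- every other neighbor of $j$ has weight at most $\underline u_j$; and
- every other neighbor of $k$ has weight at least $u_k$.

The last two conditions are independent, so $\mathbb P(G_{jk})\ge1/4-z_j-z_k$. Given $G_{jk}$ and $\hat B$, the pair $(W_j,W_k)$ has its unconditional law.

On $G_{jk}\cap\{W_k>W_j\}$, we have $Y_k\le W_j$ by (14), and $j$ is the only neighbor of $k$ with weight below $u_k$. The first bound in (15) therefore gives
$$\sum_{j\sim k}x_{jk}\,\mathbb P(G_{jk},\,k\notin\hat B)\le\Lambda.\tag{18}$$

Let $H_k$ be the event that $k$ is untested, $k\in\hat B$, and all neighbors of $k$ have weight at least $u_k$. On this event $Y_k\ge u_k$, so the second bound in (15) gives
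$$\sum_{k\notin B}\mathbb P(H_k)\,\mathbb E(u_k-W_k)\le\Lambda .$$
Since $\mathbb P(W_j\ge u_k)\ge1/2$, we have $\mathbb P(G_{jk},\,k\in\hat B)\le2\,\mathbb P(H_k)$. Furthermore,
$$x_k=\int_{-\infty}^{u_k}\mathbb P(W_k>y)\sum_{j\sim k}\mathbb P(W_j\le y)\,dy\le\mathbb E(u_k-W_k).$$
Indeed, the inner sum is at most $\ln2$ because $\alpha_k\le1/2$. Where it is positive, $y\ge\underline u_j$ for some $j\sim k$, and so $\mathbb P(W_k>y)\le1/2\le\mathbb P(W_k\le y)$. Hence
$$\sum_{j\sim k}x_{jk}\,\mathbb P(G_{jk},\,k\in\hat B)\le2\Lambda.\tag{19}$$
With $x=\sum_{j\sim k}x_{jk}$, inequalities (18) and (19) give
$$x\le4\Big(3\Lambda+\sum_mx_mz_m\Big).$$

Every $j\in B$ has a neighbor and $\alpha_j\le1/2$, so $\underline u_j>-\infty$ and $v_j=\mathbb EW_j$. By (15), committing to $B$ has regret at most $L+x$. The weighted sum of the costs of the choices in line 4 is thus at most
$$3(L+x)+2Ax\le20A\Big(3\Phi+\sum_mx_mz_m\Big),$$
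where we used (17). Set $\Phi=L=0$ after commitment. By (16), the last bracket is at most the weighted sum of the decreases of $\Phi$.

In every state, the expected cost of a step is now at most the expected decrease of $20A\Phi+4AL$. The strategy stops after finitely many steps, and $L\le\Phi$ by (17). Summing gives the bound $24A\,\Phi$.

*Running time.* With one test mode, each state adds at most two breakpoints to (13), namely $\underline u_k$ and $u_k$. All surrogate laws, and so all quantities in BQ, are then computed exactly in polynomial time.

With several modes there may be more breakpoints, so we first reduce to one mode. Merge the modes of each arm into a single fixed sequence, placing the $r$-th test of mode $a$ in order of $r\,c_{ka}$. The merged arm has no more states than the original. If a strategy has spent $C$ on an arm, all of its tests there have $r\,c_{ka}\le C$, so they lie in a prefix of the sequence of total cost at most $AC$. It can therefore be imitated in the merged problem with at most $A$ times its cost, and the unused outcomes do not lower $\mathbb Ev(\hat B)$. The merged optimum is at most $A\Phi$. Running BQ on the merged problem takes polynomial time and again has regret at most $24A\,\Phi$. This is the implementation meant in the theorem. ∎

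### 4.3 Discussions

*Unknown horizon.* Theorem 1 applies directly to a worker who leaves with probability $1-\gamma$ after each step. One strategy can also serve all horizons up to a bound $\bar n$. Fix $\epsilon>0$. By simulation, estimate the regret of the $n$-step strategy of Theorem 2 from above, to within $\epsilon$, for every $n\le\bar n$. Call the estimates $\hat R(n)$.

In epoch $r=0,1,\dots$, run afresh the strategy for the largest $n$ with $\hat R(n)\le2^r\epsilon$, skipping the epoch if there is none. Given $n$, let $r$ be least with $\hat R(n)\le2^r\epsilon$. The first $n$ steps fall in epochs $0,\dots,r$, and old data only lower the overheads. When the estimates are accurate, we get
$$R(n)\le2^{r+1}\epsilon\le128A\,R^*(n)+4\epsilon\qquad\text{for all }n\le\bar n .$$

*Unrestricted correlation.* Some independence is necessary, as a standard type of reduction shows.

**Proposition 1.** *For one worker with an explicitly given joint prior on arbitrarily many categories, no polynomial-time strategy is within a constant factor of $R^*(n)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

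*Proof.* Take a set cover instance with $m$ elements, sets $Q_1,\dots,Q_d$, and optimum $c$. Let $\beta=0$, let all $q_k=1$, and add a category with $p_0=1/2$. With probability $1/2$, the worker has the null type, with $p_k=0$ for all $k\ge1$. Otherwise his type is a uniformly random element $x$, and $p_k=\mathbf 1_{\{x\in Q_k\}}$. Testing an optimal cover gives $R^*(n)\le c$.

Suppose that a strategy has regret at most $\kappa c$ at $n=16\kappa md$, where $\kappa$ is an integer. Simulate it on the null type, and let $\mathcal Q$ be the family of sets that it tests. Then $\mathbb E|\mathcal Q|\le4\kappa c$. If $\mathcal Q$ misses $x$, the run on type $x$ is identical, and every step has regret at least $1/2$ under one of the two types. So $\mathcal Q$ fails to be a cover with probability at most $4m\kappa c/n\le1/4$. With probability at least $1/4$, it is therefore a cover of size at most $8\kappa c$. Approximating set cover within any constant is NP-hard [22]. ∎

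*Scope.* Our guarantees are averages over a known prior, whereas the rate in [1] holds for each fixed worker. We have not optimized the constants, and we report no simulations.

## 5 Conclusion

We have shown that the optimal Bayesian regret of task recommendation with gold tasks can be matched in polynomial time up to a universal constant, at every horizon and for any number of independent categories. The same strategy applies to all Bayesian bandits whose independent arms have boundedly many modes and nonincreasing overheads. A related strategy handles the selection of a team under a matroid constraint.

It remains open whether the linear dependence on the number of modes can be improved. Another open question is whether a constant factor is possible when all categories depend on one common hidden ability.
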